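\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Note on the optimal additive term in generalized group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that finding one defective edge among $m>d$ edges of size at most $d$ takes $\log_2m+d-\log_2d+O(1)$ adaptive group tests for the worst hypergraph, with an absolute constant in $O(1)$. For large $d$ this saves $\log_2d-O(1)$ tests over the bound of Triesch. If $d$ is sufficiently large, our upper and lower bounds differ by at most one test for every $m>d$, and for most $m$ both are equal to $d-1+\lceil\log_2(m/d)\rceil$.
\end{abstract}

\section*{Introduction}

In group testing~\cite{dorfman} an unknown set of defective elements has to be recovered from tests on pools of elements. A test is positive when its pool contains a defective element and negative when it does not. An algorithm is adaptive if it may look at the earlier results before choosing the next pool.

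In the generalized problem the candidates for the defective set are the edges of a known hypergraph $H=(V,E)$. The rank of $H$ is the largest size of an edge. Let $c(E)$, the \emph{cost} of $E$, be the least number of adaptive tests that always suffices to identify the defective edge. Let $T(d,m)$ be the largest cost of a hypergraph with $m$ edges and rank at most $d$. All logarithms are binary.

For $d$-uniform hypergraphs, Gonen, Langberg and Sprintson~\cite{gonen} gave an algorithm with $O(\log|E|+d\log^2d)$ tests. They also observed that the family of all $d$-subsets of a $(d+1)$-set has cost $d$. Vorobyev~\cite{vorobyev} lowered their upper bound to $\log|E|+2\sqrt{d\log|E|}+O(d)$. A stronger estimate appears in the older literature on edge search. Damaschke~\cite{damaschke} proved $c(E)\le\lceil\log|E|\rceil+1$ for graphs, and Triesch~\cite{triesch} proved
\[
T(d,m)\le d-1+\lceil\log m\rceil .
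\]
This is the best general bound known to us. More recent papers treat algorithms with few stages~\cite{debonis} and the expected number of tests for a random defective edge~\cite{nikpey}, in both cases up to constant factors.

We prove that for all sufficiently large $d$ and all $m>d$,
\begin{equation}\label{main}
d-1+\left\lceil\log\frac md\right\rceil\le T(d,m)\le d-1+\left\lceil\log\frac m{d-2d^{0.99}}\right\rceil .
\end{equation}
The upper bound is Theorem~\ref{thm:main}. The lower bound is Theorem~\ref{thm:lower}; it holds for every $d$ and uses $d$-uniform hypergraphs. For large $d$ the two sides differ by at most one, and in every range $d2^{k-1}<m\le d2^k$, $k\ge1$, they coincide for all but an $O(d^{-0.01})$ fraction of the values of $m$. Using Triesch's bound for the finitely many remaining $d$, we get
\[
T(d,m)=\log m+d-\log d+O(1)\qquad\text{for all }m>d\ge1 .
\]

The threshold for $d$ in~\eqref{main} is very large, and we have not tried to optimize it. For hypergraphs with few edges, Theorem~\ref{thm:edges} gives a bound with explicit constants. We count only tests and make no claim about the time needed to choose them.

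\section*{Adaptive algorithm}

We write $E_v$ for the family of edges containing a vertex $v$, and $E_X$ for the family of edges meeting a set $X$. The empty edge is allowed. The cost does not increase when we pass to a subfamily, and $c(E)\le|E|-1$ for nonempty $E$. A \emph{star} is a nonempty family of edges with a specified common vertex. Deleting that vertex gives the \emph{link} of the star, which has the same cost and smaller rank.

\begin{theorem}\label{thm:main}
There is a constant $d_0$ such that the following holds for all integers $d\ge d_0$ and $k\ge0$. If $H=(V,E)$ has rank at most $d$ and $|E|\le(d-2d^{0.99})2^k$, then $c(E)\le d+k-1$.
\end{theorem}

\begin{proof}
The algorithm nearly halves the family of candidates until few edges or few vertices remain. These two situations are handled by Theorems~\ref{thm:edges} and~\ref{thm:vertices}, which are proved in the next two sections.

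Let $k_1=\lceil d^{0.99}\rceil$. Put $M_k=(d-d^{0.99})2^k$ for $k\le k_1$ and $M_k=(2-k^{-2})M_{k-1}$ for $k>k_1$. Then
\[
d2^k\ge M_k\ge\Bigl(1-\frac1{2k_1}\Bigr)(d-d^{0.99})2^k\ge(d-2d^{0.99})2^k .
\]
We show by induction on $k$ that $|E|\le M_k$ implies $c(E)\le d+k-1$. This is clear for $k=0$ and follows from Theorem~\ref{thm:edges} for $1\le k\le k_1$.

Let $k>k_1$, and let $L$ be the set of vertices of degree at most $M_{k-1}/k^2$. Test an inclusion-maximal set $X\subseteq L$ with $|E_X|\le M_{k-1}$. If at most $M_{k-1}$ candidates remain, apply the induction hypothesis.

Otherwise the result was negative and $|E_X|<M_k-M_{k-1}=(1-k^{-2})M_{k-1}$. By maximality, $X=L$. So the remaining candidates lie in $V\setminus L$, which has at most $2dk^2$ vertices. There are more than $M_{k-1}\ge2^k$ of them. Hence $2^k\le(2dk^2+1)^d$, which for large $d$ gives $k\le d^{1.1}$ and $2dk^2\le d^4$. By Theorem~\ref{thm:vertices}, the search can be finished with at most $\log(d2^k)+d-d^{0.08}\le d+k-2$ tests.
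\end{proof}

Both remaining upper bounds use the method of Triesch~\cite{triesch}: order the vertices greedily and search for the first defective one with a tree given by Kraft's inequality. The next two propositions record this method in the form we need. A \emph{dyadic interval} has the form $[a2^{-j},(a+1)2^{-j})$ with integers $a,j\ge0$. The \emph{successive stars} of a sequence $v_1,\ldots,v_q$ are the families $S_i=E_{v_i}\setminus E_{\{v_1,\ldots,v_{i-1}\}}$. The edges containing none of these vertices form the \emph{remainder} $S_{q+1}$.

\begin{proposition}\label{prop:pack}
Let $t$ be an integer. Suppose that the nonempty families among $S_1,\ldots,S_{q+1}$ are assigned disjoint dyadic intervals $I_i\subseteq[0,1)$, from left to right, with $|I_i|\ge2^{c(S_i)-t}$. Then $c(E)\le t$.
\end{proposition}

\begin{proof}
Let the defective edge lie in $S_i$. Testing $\{v_1,\ldots,v_j\}$ tells whether $i\le j$. So if $I_i$ is known to be a proper subinterval of a dyadic interval, one test tells which half contains it. After at most $\log(1/|I_i|)\le t-c(S_i)$ tests we know $i$, and we then search in $S_i$.
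\end{proof}

Note that intervals whose lengths are non-increasing powers of two are dyadic when they are laid end to end, starting from a multiple of the first length.

\begin{proposition}\label{prop:weighted}
For nonempty $E$ we have $c(E)\le\lceil\log F(E)\rceil$, where $F(E)=\sum_{e\in E}2^{|e|}$.
\end{proposition}

\begin{proof}
Use induction on the rank; rank $0$ is trivial. Choose each $v_i$ so as to maximize $F(S_i)$, until at most the empty edge remains. The link of $S_i$ has $F$-value $F(S_i)/2$, so $c(S_i)\le t_i=\lceil\log F(S_i)\rceil-1$. If the empty edge is present, put $t_{q+1}=0$. The numbers $t_i$ do not increase and $\sum2^{t_i}\le F(E)$. Apply Proposition~\ref{prop:pack} with $t=\lceil\log F(E)\rceil$ and lengths $2^{t_i-t}$.
\end{proof}

\section*{Algorithm for hypergraphs with few edges}

\begin{theorem}\label{thm:edges}
Let $d$ and $k$ be integers with $1\le k\le d-120$. If $H=(V,E)$ has rank at most $d$ and $|E|\le(d-k+1)2^k$, then $c(E)\le d+k-1$.
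\end{theorem}

\begin{proof}
Write $m=|E|$. We first prove, by induction on $d\ge1$, that
\begin{equation}\label{twod}
m\le2d\quad\text{implies}\quad c(E)\le d .
\end{equation}
The case $d=1$ is trivial. Let $d\ge2$, and add edges so that $m=2d$. If some vertex has degree between $d$ and $2d-2$, test it. Then $d-1$ further tests suffice: by induction after a positive result, and because at most $d$ edges remain after a negative one.

Otherwise let $P$ be the set of vertices missed by at most one edge. All other vertices have degree at most $d-1$. If $P$ contained $d$ vertices, at most $d$ edges would miss one of them and at most one edge would contain them all, contrary to $2d>d+1$. So $|P|\le d-1$, and at most $|P|+1\le d$ edges lie inside $P$. Take a minimal set $X\subseteq V\setminus P$ with $|E_X|\ge d$, and a vertex $v\in X$. Test $X$. A negative result leaves at most $d$ edges. After a positive result, test $v$; either outcome leaves at most $d-1$ edges. This proves~\eqref{twod}.

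For integers $s$, put $\phi(s)=1$ if $s\le0$, and $\phi(s)=\min\{s+1,(1+s/5)^{3/2}\}$ if $s\ge0$. This function is non-decreasing. The minimum is attained by the second term for $s\le6$ and by the first for $s\ge120$. Moreover,
\begin{equation}\label{ratio}
\frac{\phi(s-1)}{\phi(s)}\ge1-\frac3{2(s+5)}\qquad(s\ge1).
\end{equation}
Indeed, the second term satisfies this inequality for all $s\ge1$ by Bernoulli's inequality, and the first satisfies it for $s\ge7$.

It suffices to prove, for all $d,k\ge1$, that $m\le\phi(d-k)2^k$ implies $c(E)\le d+k-1$. We use induction on $d+k$. For $d=1$ this is binary search. If $m\le2d$, which includes the case $k=1$, it follows from~\eqref{twod}. So let $d,k\ge2$ and $m>2d$. Put $s=d-k$ and $a=\phi(s)\le d-1$. Now let $P$ be the set of vertices of degree greater than $\phi(s-1)2^k$.

We claim that $|P|\le d+k-2$. For $s\le0$ the set $P$ is empty. For $s\ge1$, by~\eqref{ratio}, each vertex of $P$ is missed by a fraction less than $3/(2(s+5))$ of the edges. Suppose that $P'\subseteq P$ has $d+k-1$ vertices. Every edge misses at least $k-1$ of them. If $k\ge3$, some vertex of $P'$ is therefore missed by a fraction at least
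\[
\frac{k-1}{s+2k-1}\ge\frac2{s+5}.
\]
If $k=2$, at most $d+1$ edges miss just one vertex of $P'$, so some vertex of $P'$ is missed by a fraction at least
\[
\frac2{d+1}-\frac1m\ge\frac2{d+1}-\frac1{2d+1}\ge\frac3{2(d+3)}=\frac3{2(s+5)}.
\]
Both conclusions are impossible, and the claim follows.

Consider a star of $b$ edges whose common vertex lies outside $P$. Define the integer $j\le k$ by $a2^{j-1}<b\le a2^j$. The star has cost at most $d+j-2$. For $j=k$ this is the induction hypothesis for its link, since $b\le\phi(s-1)2^k$. For $1\le j<k$ it is again the induction hypothesis, since $a\le\phi(d-1-j)$. For $j\le0$ we have $d-1\ge b2^{-j}\ge b-j$, so the cost is at most $b-1\le d+j-2$. Thus, in Proposition~\ref{prop:pack} with $t=d+k-1$, the star may be given an interval of length $2^{j-k-1}<b/(a2^k)$.

Repeatedly choose the vertex outside $P$ with the largest successive star, and lay these intervals end to end from $0$. Their lengths do not increase and are at most $1/2$. Stop when they fill $[0,1/2)$ or when all remaining edges lie inside $P$. In the first case fewer than $a2^{k-1}\le\phi(s+1)2^{k-1}$ edges remain, and their cost is at most $d+k-2$ by induction. In the second case the same bound follows by testing the vertices of $P$ one at a time. Give the remainder the interval $[1/2,1)$ and apply Proposition~\ref{prop:pack}.
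\end{proof}

\section*{Algorithm for hypergraphs with few vertices}

When many edges lie on polynomially many vertices, the saving is much larger than the logarithm of the rank.

\begin{theorem}\label{thm:vertices}
Let $D$ be a sufficiently large integer. If $H=(V,E)$ has rank at most $D$, $|V|\le D^4$ and $\log|E|\ge D^{0.99}$, then $c(E)\le\log|E|+D-D^{0.08}$.
\end{theorem}

\begin{proof}
Suppose that the statement fails for $D$. We define a score which measures how hard a hypergraph is for its size, and study hypergraphs of nearly maximal score. Steps 1 and 2 collect their basic properties. Step 3 finds one whose edges are distinguished mainly by vertices that lie in about half of the edges. Step 4 describes how such vertices overlap. In Step 5 we deduce that one can pass to links forever, which is absurd.

All implied constants are absolute. We use the parameters
\[
\theta=D^{-0.9},\qquad B=D^{0.08},\qquad\kappa=D^{0.11},\qquad\delta=D^{-0.03}.
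\]

\medskip\noindent\textbf{Step 1. Tight instances.}
An \emph{instance} is a triple $G=(E,d,\beta)$. Here $0\le d\le D$ is an integer, $E$ is a nonempty family of subsets of size at most $d$ of a fixed $D^4$-element set, and $\beta\in[0,1]$. From now on $V$ is the union of the edges of the instance under discussion, and $n=|V|$. Give each edge the weight $w(e)=2^{-\beta(d-|e|)}\le1$, and let $W$ be the total weight. We call the probability measure $\mu=w/W$ \emph{mass}. The mass of a vertex $v$ is $\mu(E_v)$; the masses of all vertices add up to at most $d$. The \emph{score} of $G$ is
\[
\Phi(G)=c(E)-d-(1-\theta)\log W-B\log(n+1)-\kappa\beta .
\]
By compactness the score attains a maximum $\Phi^*$. The \emph{gap} of $G$ is $\gamma(G)=\Phi^*-\Phi(G)\ge0$. We call $G$ \emph{$\lambda$-tight} if $\gamma(G)\le\lambda$. The parameter $\lambda$ will always satisfy $D^{-0.89}\le\lambda\le D^{-0.5}$, so that $\theta\log D=o(\lambda)$.

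Let $A\subseteq E$ be nonempty, and choose $s\ge0$ vertices common to all its edges. Deleting them from the edges of $A$ and replacing $d$ by $d-s$ gives an instance $G'$ with the same $\beta$, which we call a \emph{minor} of $G$. Links are minors with $s=1$. Edge weights are preserved. If $G'$ has $n'\le n$ vertices, then
\begin{equation}\label{minor}
0\le\gamma(G')=\gamma(G)+c(E)-c(A)-s+(1-\theta)\log\mu(A)-B\log\frac{n+1}{n'+1}.
\end{equation}

The counterexample, with $d=D$ and $\beta=0$, shows that $\Phi^*\ge(1-o(1))D^{0.09}$. On the other hand $F(E)\le2^dW$, so Proposition~\ref{prop:weighted} gives $\Phi(G)\le1+\theta\log W-\kappa\beta$. Also $\log W\le5D\log D$. Hence every $\lambda$-tight instance has $\log W\ge D^{0.99}/2$ and $\beta\le1/2$.

Let $G$ be $\lambda$-tight. We claim that
\begin{equation}\label{spread}
\sum_{v\in V}\min\{\mu(A\cap E_v),\mu(A\setminus E_v)\}\ge D^{0.985}\mu(A)
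\qquad\text{if }\mu(A)\ge D^{-10}.
\end{equation}
A random edge with distribution $\mu(\cdot\mid A)$ has entropy at least $\log(W\mu(A))\ge D^{0.99}/3$, because all weights are at most $1$. This entropy is at most the sum of the entropies of the vertex indicators. The binary entropy of $p\le1/2$ is at most $6p\log D+D^{-4}$, and~\eqref{spread} follows.

Next, the mean size of an edge is close to $d$:
\begin{equation}\label{mean}
\Delta:=d-\sum_{v\in V}\mu(E_v)=O(\lambda D).
\end{equation}
To see this, replace $\beta$ by $\beta+1/D$. Since $2^{-y}\le1-y/2$ on $[0,1]$, the total weight is multiplied by at most $1-\Delta/(2D)$. The score cannot increase by more than $\lambda$, so $(1-\theta)\Delta/(2D)\le\lambda+\kappa/D\le2\lambda$.

Now take a decision tree of tests of depth at most $5$. Suppose that a leaf at depth $\ell$ is reached by the family $A$, and that $s$ vertices common to its edges are specified. The \emph{load} of this leaf is $2^{\ell-s}\mu(A)$. Some nonempty leaf satisfies $\ell+c(A)\ge c(E)$; call it \emph{critical}. By~\eqref{minor}, the minor at a critical leaf has gap at most
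\[
\gamma(G)+\theta(\ell-s)+(1-\theta)\log(\text{load}).
\]
In particular, \emph{a critical leaf has load at least $1-O(\lambda)$}.

Testing a single vertex $v$ gives the loads $\mu(E_v)$ and $2(1-\mu(E_v))$. Therefore
\begin{equation}\label{dich}
\mu(E_v)\le\tfrac12+O(\lambda)\qquad\text{or}\qquad\mu(E_v)\ge1-O(\lambda).
\end{equation}
If $\mu(E_v)\ge0.6$, the positive leaf is critical, and the link of $E_v$ has gap at most $\gamma(G)+(1-\theta)\log\mu(E_v)$. Repeating this operation, we reach a \emph{reduced} instance, that is, one in which every vertex has mass less than $0.6$. Reduction does not increase the gap. Since gaps are nonnegative, the edges discarded in the whole reduction have total mass $O(\lambda)$.

\medskip\noindent\textbf{Step 2. Layouts.}
Let $G$ be reduced and $\lambda$-tight, and put $t=c(E)-1$. Call $2^{c(A)-t}$ the \emph{demand} of a family $A$. Let $\tau_j=2^{-(j+\lambda)/(1-\theta)}$. Then $\tau_j\le2^{-j}$, and $\tau_j=(1-O(\lambda))2^{-j}$ if $2^{-j}\ge D^{-10}$. Every star $S$ satisfies $\tau_j\le\mu(S)<\tau_{j-1}$ for a unique $j\ge1$. We call $2^{-j}$ its \emph{width}. By~\eqref{minor} with $s=1$, the integer $c(E)-c(S)$ exceeds $j$. Thus
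\begin{equation}\label{width}
\operatorname{demand}(S)\le\operatorname{width}(S)\le(1+O(\lambda))\mu(S)+D^{-10}.
\end{equation}
Also by~\eqref{minor}, if a star $S$ has demand at least $2^{-j}$, then its link has gap at most
\begin{equation}\label{link}
\gamma(G)+\theta j+(1-\theta)\log\bigl(2^j\mu(S)\bigr).
\end{equation}

A \emph{layout with end $r$} is a sequence of vertices with nonempty successive stars, together with disjoint dyadic intervals in $[0,r)$ assigned to these stars from left to right. The length of each interval must be at least the demand of its star. We allow $r>1$. The \emph{surplus} of the layout is the total mass of its stars minus $r$.

Let $R$ be the remainder of the layout. We say that the layout is \emph{extendable by} $U\subseteq V$ if $r$ is an integer multiple of the width of every nonempty star $R\cap E_u$, $u\in U$. In that case we may repeatedly append the vertex of $U$ with the heaviest successive star and give it the next interval of length equal to its width, until no remaining edge meets $U$. The widths do not increase, so the new intervals are dyadic. By~\eqref{width} and $n\le D^4$, this \emph{greedy extension} decreases the surplus by at most $O(\lambda)$.

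Call $U\subseteq V$ \emph{large} if $|U|\ge nD^{-0.07}$. We need three facts.
\begin{itemize}
\item[(a)] If no edge of the remainder meets some large set $U$, then $r>1-\lambda$.
\item[(b)] A layout extendable by a large set has surplus at most $O(\lambda)$.
\item[(c)] Let $2^{-i}$ be the largest width of a star $E_v$. Every vertex has mass at most $2^{-i}+O(\lambda)$. If $2^{-i}\ge\delta/2$ and $\mu(E_v)\ge0.8\cdot2^{-i}$, then $E_v$ has demand $2^{-i}$ and $\mu(E_v)\ge\tau_i$.
\end{itemize}

For (a), if $R$ is nonempty, then~\eqref{minor} gives
\[
c(E)-c(R)\ge\frac{B|U|}{n+1}-\lambda\ge\frac{D^{0.01}}3 .
\]
So the demand of $R$ is less than $\lambda/2$. If $r\le1-\lambda$, a dyadic interval for $R$ fits into $[r,1)$, and none is needed if $R$ is empty. Proposition~\ref{prop:pack} would then give $c(E)\le t$, which is false.

For (b), perform the greedy extension. By (a) its surplus is less than $\lambda$.

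For (c), give the heaviest vertex the interval $[0,2^{-i})$. This layout is extendable by $V$, so (b) proves the first assertion. For the second, suppose that the demand of $E_v$ is at most $2^{-i-1}$. Giving $v$ the interval $[0,2^{-i-1})$ creates surplus at least $0.3\cdot2^{-i}$. This layout is extendable by $U=\{x\in V:\mu(E_x\setminus E_v)<\tau_i\}$, so $U$ is not large. Every vertex $x\notin U$ has mass at least $\tau_i$, whence $n=O(D/\delta)$. By the first assertion, such a vertex also has $\mu(E_x\cap E_v)=O(\lambda)$. Now~\eqref{spread} with $A=E_v$ gives
\[
D^{0.985}\le|U|+O(n\lambda/\delta)=O(D^{0.96}),
\]
a contradiction. So the demand and the width of $E_v$ both equal $2^{-i}$.

\medskip\noindent\textbf{Step 3. A tight instance whose light vertices have small total mass.}
Call a vertex of an instance \emph{light} if its mass is at most $0.45$. We prove that in some $D^{-0.85}$-tight instance the light vertices have total mass at most $D^{0.98}$.

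Reducing an instance of maximal score gives a reduced instance $G$ with gap $0$. We apply Step~2 to it with $\lambda=D^{-0.89}$. Let $v$ be its heaviest vertex, let $2^{-i}$ be the width of $E_v$, and put
\[
L=\{x\in V:\mu(E_x\setminus E_v)\le\delta\}.
\]

\emph{Case 1: $L$ is not large.} Then $n\le2D/\delta$ and $2^{-i}\ge\delta/2$. By (c) and~\eqref{link}, the link of $E_v$ has gap $O(\lambda/\delta)$, so it is $D^{-0.85}$-tight. Let
\[
U=\{x\in V\setminus L:\ D^{-0.1}\le\mu(E_x\mid E_v)\le0.45\}.
\]
For every $x\in U$, both $E_v\setminus E_x$ and $E_x\setminus E_v$ have mass at most $(1-D^{-0.1})\mu(E_v)<\tau_i$. Hence both have width at most $2^{-i-1}$.

Suppose that $U$ is large, and take $x\in U$. If $\mu(E_x)<\tau_i$, use the sequence $x,v$ with two intervals of length $2^{-i-1}$. Its surplus is at least $\delta-O(\lambda)$, and it is extendable by $V$. If $\mu(E_x)\ge\tau_i$, use the sequence $v,x$ with lengths $2^{-i}$ and $2^{-i-1}$. Its surplus is at least $1.55\tau_i-1.5\cdot2^{-i}=\Omega(\delta)$, and it is extendable by $U$. Both possibilities contradict (b). So $U$ is not large, and the light vertices of the link of $E_v$ have total mass at most $|L|+|U|+nD^{-0.1}=O(D^{0.96})$, as required.

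\emph{Case 2: $L$ is large.} Suppose that the required instance does not exist. We will trim many stars with a random set of vertices, so that each fits into half of its former interval while keeping more than half of its mass.

Give $v$ the interval $[0,2^{-i})$ and extend greedily by $L$. By (a), the sum of $\mu(S)-\operatorname{width}(S)$ over the stars of this layout is less than $\lambda$. By~\eqref{width}, its negative terms have total absolute value $O(\lambda)$. Put $\varepsilon=D^{-0.87}$. The stars whose mass exceeds $1+\varepsilon$ times their width thus have total width $O(\lambda/\varepsilon)=o(1)$. The stars of width less than $D^{-5}$ also have total width $o(1)$. The stars after the first have total width at least $1/2-\lambda$.

Hence there is $g=2^{-j}\ge D^{-5}$ for which the stars after the first that have width $g$ and mass at most $(1+\varepsilon)g$ have total width $\Omega(1/\log D)$. By the greedy rule they are consecutive. Let $X$ be the set of the corresponding vertices of the sequence, and let $K$ be the set of all earlier vertices. Then
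\[
|X|g=\Omega(1/\log D),\qquad g\le2\delta .
\]
The greedy rule also shows that $A_x=E_x\setminus E_K$ has mass at most $(1+\varepsilon)g$ for every $x\in L$. For $x\in X$ let $S_x\subseteq A_x$ be its successive star, so that $\mu(S_x)\ge\tau_j$.

Form $Y\subseteq V$ by taking each vertex independently with probability $p=1/(1000D)$. Call $x\in X$ \emph{good} if
\[
\mu(S_x\setminus E_Y)\ge0.53g\qquad\text{and}\qquad\operatorname{demand}(A_x\setminus E_Y)\le g/2 .
\]
We claim that each $x\in X$ is good with probability $\Omega(D^{-0.02})$. Put $\nu=\mu(\cdot\mid A_x)$ and $Z=\nu(E_Y)$, so that $\mathbb EZ\le pD=0.001$. The first condition holds when $Z\le0.46$. If $A_x$ has demand at most $g/2$, the claim follows from Markov's inequality.

Otherwise~\eqref{link} shows that the link of $A_x$ is $D^{-0.85}$-tight. So its light vertices have total mass $u>D^{0.98}$. Fix a light vertex $y$ of this link and an edge $e\in A_x$ containing $y$. With probability at least $p(1-pD-100pD)\ge p/2$ we have $e\cap Y=\{y\}$ and $\nu(E_{Y\setminus\{y\}})\le0.01$, and then $Z\le0.46$. For a fixed $e$ these events are disjoint. Summing over $y$ and $e$ with weights $\nu(e)$ gives
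\[
\mathbb E\bigl[Z\,\mathbf 1_{Z\le0.46}\bigr]\ge pu/2 .
\]
Consequently $D^{-0.1}\le Z\le0.46$ with probability at least $pu/2-D^{-0.1}=\Omega(D^{-0.02})$. In that event $\mu(A_x\setminus E_Y)\le(1-D^{-0.1})(1+\varepsilon)g<\tau_j$, so $x$ is good. The claim is proved.

Fix $Y$ with $\Omega(D^{-0.02}|X|)$ good vertices, and build a new layout. Extend the empty layout greedily by $K\cup Y$, and round the end up to a multiple of $g$. Append the good vertices in their original order with intervals of length $g/2$, and round the end up to a multiple of $g$ again. The new successive star of a good vertex $x$ contains $S_x\setminus E_Y$ and is contained in $A_x\setminus E_Y$. So this is a layout, and its surplus is at least
\[
0.03g\cdot\Omega(D^{-0.02}|X|)-2g-O(\lambda)=\Omega(D^{-0.02}/\log D).
\]
It is extendable by $L$, since the remaining stars of vertices of $L$ have mass at most $(1+\varepsilon)g<\tau_{j-1}$. This contradicts (b) and completes Step~3.

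\medskip\noindent\textbf{Step 4. Flat instances.}
For an instance, let $Q$ be the set of vertices of mass at least $0.4$, and put $h=|Q|$. Call the instance \emph{flat} if it is reduced and $D^{-0.6}$-tight, and the vertices outside $Q$ have total mass at most $2D^{0.98}$. Reduction discards mass $o(1)$. Hence reducing the instance from Step~3 gives a flat $D^{-0.85}$-tight instance $G_0$.

Let $G$ be flat and $\lambda$-tight, with $\lambda\le D^{-0.6}$. Say that $x$ \emph{splits} a family $A$ if both $A\cap E_x$ and $A\setminus E_x$ have mass at least $D^{-0.02}$. Clearly $h\le2.5D$. From~\eqref{spread} we get $h\ge D^{0.98}$, and also that
\begin{equation}\label{split}
\text{every family of mass at least $0.1$ is split by some vertex of $Q$.}
\end{equation}
By (c), which now applies with $i=1$, each star $E_x$ with $x\in Q$ has mass $1/2+O(\lambda)$ and demand $1/2$. We will prove that
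\begin{gather}
\mu(E_x\cap E_y)\ge\tfrac14-O(\lambda)\qquad\text{for all }x,y\in Q,\label{overlap}\\
d\le h/2+O(\lambda D^{1.015}).\label{rank}
\end{gather}

Let $x,y\in Q$ be distinct. The link of $E_x$ is $O(\lambda)$-tight by~\eqref{link}. So is the minor $E\setminus E_x$: when $x$ is tested, the positive leaf has load about $1/2$, so the negative leaf is critical, and its load is $1+O(\lambda)$. The masses of $y$ in these two minors add up to $1+O(\lambda)$, and each obeys~\eqref{dich}. It follows that
\begin{equation}\label{tri}
\mu(E_x\cap E_y)\text{ is within }O(\lambda)\text{ of }0,\ \tfrac14\text{ or }\tfrac12 .
\end{equation}

To prove~\eqref{overlap}, suppose that $\mu(E_x\cap E_{x'})=O(\lambda)$ for some $x,x'\in Q$. Then $E_{x'}$ is the complement of $E_x$ up to mass $O(\lambda)$. Choose $y\in Q$ splitting $E_x$, and then $z\in Q$ splitting $E_x\cap E_y$. By~\eqref{tri}, any two of $E_x,E_y,E_z$ intersect in mass $1/4+O(\lambda)$. These three families cut $E$ into eight cells, and two cells that differ in one coordinate have total mass $1/4+O(\lambda)$. So, up to $O(\lambda)$, every cell has the mass of one of the two cells inside $E_x\cap E_y$. By the choice of $z$, every cell has mass at most $1/4-D^{-0.02}+O(\lambda)$.

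Consider the decision tree with the following eight leaves. Here $(xy)^+$ means that $\{x,y\}$ was tested with a positive result, and $x\bar yz$ is the cell of edges containing $x$ and $z$ but not $y$.
\begin{center}
\begin{tabular}{lll}
\toprule
tests and results & common vertices & cell\\
\midrule
$(xy)^-$ & & \\
$(xy)^+\,(x'z)^-\,(y)^+$ & $y$ & $xy\bar z$\\
$(xy)^+\,(x'z)^-\,(y)^-$ & $x$ & $x\bar y\bar z$\\
$(xy)^+\,(x'z)^+\,(x)^-\,(z)^+$ & $y,z$ & $\bar xyz$\\
$(xy)^+\,(x'z)^+\,(x)^-\,(z)^-$ & $y,x'$ & $\bar xy\bar z$\\
$(xy)^+\,(x'z)^+\,(x)^+\,(x'y)^-$ & $x,z$ & $x\bar yz$\\
$(xy)^+\,(x'z)^+\,(x)^+\,(x'y)^+\,(x')^-$ & $x,y,z$ & $xyz$\\
$(xy)^+\,(x'z)^+\,(x)^+\,(x'y)^+\,(x')^+$ & & \\
\bottomrule
\end{tabular}
\end{center}
The first leaf has load $1/2+O(\lambda)$. The last lies in $E_x\cap E_{x'}$ and has load $O(\lambda)$. Each other leaf has $\ell-s=2$ and lies in the indicated cell up to mass $O(\lambda)$, so its load is at most $1-4D^{-0.02}+O(\lambda)$. Thus no leaf is critical. This contradiction proves~\eqref{overlap}.

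To prove~\eqref{rank}, let $X\subseteq V\setminus Q$ be a single vertex or a set with $\mu(E_X)\le0.2$. For $x\in Q$, test $X\cup\{x\}$, and after a positive result test $X$. The leaf $E_X$ has load at most $0.8$, where we take $s=1$ if $X$ is a single vertex. The leaves $E\setminus(E_X\cup E_x)$ and $E_x\setminus E_X$ have loads
\[
1-2\mu(E_X\setminus E_x)+O(\lambda)\qquad\text{and}\qquad1-2\mu(E_X\cap E_x)+O(\lambda).
\]
One of these two is critical, so
\begin{equation}\label{side}
\min\{\mu(E_X\cap E_x),\mu(E_X\setminus E_x)\}=O(\lambda)\qquad\text{for every }x\in Q .
\end{equation}
By~\eqref{split}, $\mu(E_X)<0.1$. Adding the vertices of $V\setminus Q$ to $X$ one at a time, we conclude that $\zeta=\mu(E_{V\setminus Q})<0.1$, and that~\eqref{side} holds for $X=V\setminus Q$.

The greedy extension of the empty layout by $V\setminus Q$ has end at most $0.1+O(\lambda)$. By (a), $V\setminus Q$ is not large, so $n\le2h$ and $|V\setminus Q|=O(D^{0.93})$. If $\zeta\ge D^{-10}$, then~\eqref{spread} and~\eqref{side} give $D^{0.985}\zeta\le O(D^{0.93}\zeta)+O(\lambda D)$. In any case $\zeta=O(\lambda D^{0.015})$. The masses of all vertices add up to at most $h/2+O(\lambda D)+\zeta D$, and~\eqref{rank} follows from~\eqref{mean}.

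\medskip\noindent\textbf{Step 5. The contradiction.}
Put $\sigma=d-h/2$. By~\eqref{rank} with $\lambda=D^{-0.85}$, the instance $G_0$ has $\sigma\le D^{0.17}$. We construct flat instances $G_0,G_1,G_2,\ldots$ such that at each step $d$ decreases and $\sigma$ drops by at least $1/2$.

Given $G_q$, choose $x\in Q$ of least mass, so that $\mu(E_x)\le d/h=1/2+\sigma/h$. By~\eqref{link} with $j=1$, the link of $E_x$ has gap at most
\[
\gamma(G_q)+\theta+(1-\theta)\log(1+2\sigma/h).
\]
Recall that $D^{0.98}\le h\le2.5D$. So the increase of the gap is at most $4D^{-0.81}$, and it is negative if $\sigma\le-D^{0.17}$. At most $4D^{0.17}+1$ of the instances $G_0,\ldots,G_q$ have $\sigma>-D^{0.17}$. The gap of the link is therefore $O(D^{-0.64})$, which is less than $D^{-0.6}$. Let $G_{q+1}$ be the reduction of this link; its gap is no larger.

Let $s\ge1$ be the number of common vertices deleted in passing from $G_q$ to $G_{q+1}$, including $x$. By~\eqref{overlap}, every vertex of $Q\setminus\{x\}$ has mass at least $1/2-o(1)$ in the link. Unless it is one of the deleted vertices, it has mass at least $0.4$ in $G_{q+1}$. Thus $d$ drops by $s$, while $h$ drops by at most $s$. So $\sigma$ drops by at least $s/2$.

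Finally, by (c), every vertex of mass at least $0.4$ in $G_{q+1}$ has mass at least $1/2-O(D^{-0.6})$. Hence the other vertices of $G_{q+1}$ have total mass at most $\sigma(G_{q+1})+O(D^{0.4})\le2D^{0.98}$, and $G_{q+1}$ is flat.

The construction never stops, although the nonnegative integer $d$ decreases at each step. This contradiction proves the theorem.
\end{proof}

\section*{Lower bound}

The construction below extends the example from~\cite{gonen}, which is the case $k=0$.

\begin{theorem}\label{thm:lower}
For all $m>d\ge1$ there is a $d$-uniform hypergraph with $m$ edges and cost at least $d-1+\lceil\log(m/d)\rceil$.
\end{theorem}

\begin{proof}
Define $k\ge0$ by $d2^k<m\le d2^{k+1}$. Adding edges does not decrease the cost, so it suffices to find $d2^k+1$ edges of cost at least $d+k$. Take disjoint sets $P$ and $X$ with $|P|=d$ and $|X|=2^k$. The edges are $P$ and all sets $(P\setminus\{u\})\cup\{x\}$ with $u\in P$, $x\in X$.

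Let $*$ be an extra symbol. For nonempty $I\subseteq P$, and for $J\subseteq X\cup\{*\}$ with $J\cap X\ne\emptyset$, let $E(I,J)$ consist of the edges with $u\in I$ and $x\in J\cap X$, together with $P$ if $*\in J$. We prove by induction on the cost that
\[
c(E(I,J))\ge|I|-1+\lceil\log|J|\rceil .
\]
For $|I|=1$ this is the counting bound. Let $|I|\ge2$, and let $Y$ be the first test of an optimal algorithm. If $Y$ contains some $u\in P$, it is positive on all of $E(I\setminus\{u\},J)$. Otherwise it is positive on the edges indexed by $J\cap Y$ and negative on those indexed by $J\setminus Y$. Keep the larger of these two sets, and keep $J\cap Y$ in case of a tie. The set that we keep is not $\{*\}$, so it meets $X$.

In every case some result leaves a family $E(I',J')$ for which the right-hand side is smaller by at most one. This completes the induction. For $I=P$ and $J=X\cup\{*\}$ we get cost at least $d+k$.
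\end{proof}

The lower bound in~\eqref{main} is not exact for every $m$: we have $T(d,4d)\ge d+2$ for all $d\ge2$. To see this, take a $4$-cycle and a disjoint set $P$ of $d-2$ vertices. Use the four sets $P\cup f$, where $f$ is an edge of the cycle, and all sets obtained from them by deleting one vertex. There are $4d$ sets in total.

Suppose that $d+1$ tests suffice. For each $u\in P\cup f$, the run of the algorithm on $P\cup f$ contains a test that meets $P\cup f$ exactly in $u$. So at most three tests of this run avoid $P$. Two of them isolate the two ends of $f$, and at most one is spare. In particular, the run has at most one negative result.

Tests meeting $P$ do not separate the four runs. Each other test can split off at most one run, since two runs sharing a negative result could never be separated. Hence the first test avoiding $P$ is negative for exactly one of the four. It therefore meets the cycle in both ends of an edge $f_0$ and nowhere else, and it is spare for $f_0$. The next test avoiding $P$ in the run for $f_0$ must isolate an end of $f_0$. This test is spare for the other edge $f_1$ of the cycle at that end. Now neither of these two runs can have a negative result, so $P\cup f_0$ and $P\cup f_1$ are never separated, a contradiction.

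\end{document}
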